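# Private Near Neighbor Counting Without Multiplicative Error: A Sharp Threshold at √3

Claude

*Autonomous unpublished manuscript*

## Abstract

In approximate near neighbor counting, the answer to a query must count every record within distance 1 and no record beyond distance $c$. Known differentially private solutions have an error that is exponential in the dimension, polynomial in the number $n$ of records, or proportional to the count itself. We determine when all three can be avoided. In Euclidean space of any dimension, purely additive error $\mathrm{polylog}(n)$ is achievable for every $c>\sqrt3$. For every $c<\sqrt3$ the error is at least $\exp((\log n)^{\Omega(1)})$, and for $c$ close to 1 it is polynomial in $n$. For $\ell_p$ with $1\le p\le2$ the threshold is $3^{1/p}$.

## 1. Introduction

Counting the records that are similar to a query is a basic step of non-parametric learning. Fixed-radius classifiers compare such counts across classes, and density estimators report them directly. When the records are sensitive, one would like to publish a single differentially private summary from which all these counts can be read. Exact ranges are subject to polynomial lower bounds (Muthukrishnan & Nikolov, 2012). It is therefore standard to let the boundary be fuzzy, so that records at distance between 1 and $c$ may or may not be counted (Arya & Mount, 2000).

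In constant dimension this relaxation gives polylogarithmic additive error, but the bound grows exponentially with the dimension (Huang & Yi, 2021). Andoni et al. (2023) removed the dependence on the dimension. Their additive error is $n^{4c^2/(c^2+1)^2+o(1)}$, and they also incur a multiplicative error $1\pm o(1)$. The mechanism of Ghazi et al. (2025), applied after dimension reduction, has additive error $\mathrm{polylog}(n)/\zeta$ and multiplicative error $1\pm\zeta$. On a ball holding a constant fraction of the records, its best total guarantee is still about $\sqrt n$.

This leaves open whether the low-dimensional guarantee, polylogarithmic error with no multiplicative term, survives in high dimension for any constant $c$. We settle this question for every $c\neq\sqrt3$.

**Contributions.** We prove three results.

1. For $c>\sqrt3$, there is a private mechanism with purely additive error $\tilde O(\varepsilon^{-1}\log^{3/2}(1/\delta)\log^3 n)$. The bound depends neither on the dimension nor on the diameter of the data (Theorem 4).
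2. For $c<\sqrt3$, every private mechanism has error $\exp((\log n)^{\Omega(1)})$, already in dimension $O(\log n)$. For $c$ below an absolute constant larger than 1, the error is at least $n^{1/12}$ for infinitely many $n$ (Theorem 5).
3. The mechanism rests on a geometric theorem. For $c>\sqrt3$, nearness in Hilbert space is equivalent to the intersection of two label sets of constant size, except on a constant number of annuli per query (Theorem 2).

The first two results hold in $\ell_p$ for $1\le p\le 2$, with threshold $3^{1/p}$.

## 2. Approximate Near Neighbor Counting

This section fixes the problem and recalls the one privacy mechanism that we use as a black box.

A dataset $D$ is a list of $n\ge2$ points, and $D(S)$ is the number of its records in a set $S$. We write $B(q,r)$ for the closed ball of radius $r$ around $q$. The *annulus* of $q$ is $A(q)=B(q,c)\setminus B(q,1)$.

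A mechanism releases a function $y$ on queries. It is *$(c,\alpha,\beta)$-accurate* if for every $D$ and every $q$, with probability at least $1-\beta$,

$$D(B(q,1))-\alpha\ \le\ y(q)\ \le\ D(B(q,c))+\alpha. \tag{1}$$

**Privacy Requirements.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$ for every event $O$ and all $D,D'$ that differ in one record. We use the Laplace mechanism and adaptive composition (Dwork & Roth, 2014). Throughout, $0<\varepsilon\le1$ and $0<\delta,\beta\le1/2$. Hidden constants may depend on $c$ and $p$, and $\tilde O(f)$ means $O(f\log^{O(1)}f)$.

**Counting with Relative Error.** The following result is due to Ghazi et al. (2025).

**Theorem 1 (PREM).** *Let $\mathcal F$ be a family of subsets of a finite set $X$, and let $\zeta\in(0,1/2)$. There is an $(\varepsilon,\delta)$-DP mechanism on $X^n$ which, with probability at least $1-\beta$, estimates $D(S)$ within $\zeta D(S)+\alpha_0$ for all $S\in\mathcal F$, where*

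$$\alpha_0=\tilde O\Big(\tfrac1{\zeta\varepsilon}\big(\log n\,\log\tfrac1\delta\big)^{3/2}\log^{1/2}|X|\,\log\tfrac{|\mathcal F|}\beta\Big).$$

The interval in (1) has length $D(A(q))+2\alpha$. Relative error is thus harmless on any set whose count is comparable to that of the annulus. The difficult queries are those with a heavy ball and an almost empty annulus.

## 3. Sparse Labels for Balls

If every point belonged to only a few query balls, the Laplace mechanism would suffice. In high dimension the balls can overlap heavily. We show that for $c>\sqrt3$ they can nevertheless be assembled from pieces with bounded overlap.

**Theorem 2 (Sparse labels).** *For every $c>\sqrt3$ there is a constant $K$ with the following property. Let $X$ and $Q$ be finite subsets of a Hilbert space. One can assign label sets $\Lambda(x)$ to the points $x\in X$, and label sets $\Lambda(q)$ and sets $W(q)\subseteq Q$ to the queries $q\in Q$, all of size at most $K$, such that*

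$$\|x-q\|\le1\iff\Lambda(x)\cap\Lambda(q)\ne\emptyset$$

*for all $q\in Q$ and all $x\in X\setminus\bigcup_{w\in W(q)}A(w)$.*

We prove Theorem 2 in Appendix A. Two features matter for privacy. The labels depend on $X$ and $Q$ only, and the exceptional annuli are centered at members of $Q$.

**Where the Threshold Comes From.** Consider a stationary reversible random walk that alternates between queries and nearby points. In Hilbert space its mean squared displacement after three steps is at most 3. If $c^2>3$, then with constant probability the walk ends within distance $c$ of its starting query. Unless it ends in the annulus, it has returned to the ball where it began.

By the minimax theorem, these returns yield a choice for every near pair. Either the point can adopt one of the query's labels, or the query can confine the point to an annulus or to an intersection of more balls. The last alternative increases the circumradius of the centers involved, so it can occur only a bounded number of times.

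## 4. Private Counting Above the Threshold

We first treat finite sets of points and queries, and then remove the dependence on their size.

### 4.1. Finite Domains

The mechanism groups the queries by private estimates of their annulus counts, and applies Theorem 2 to each group. The exceptional set of a query then holds about as many records as its own annulus, so it can be counted with relative error. Everything else is counted through the labels.

**Algorithm 1: Additive near neighbor counts**

*Public input:* $X$, $Q$, $c$, $\varepsilon$, $\delta$, $\beta$. *Private input:* $D\in X^n$.

Let $K$ be as in Theorem 2 and let $L=1+\lfloor\log_2(n+1)\rfloor$. Both calls to PREM use parameters $\varepsilon/3$, $\delta/2$, $\beta/3$ and $\zeta=1/(16K)$.

1. Use PREM to estimate $D(A(q))$ for all $q\in Q$. Clip the estimates to $[0,n]$ and call them $\hat a(q)$.
2. For $0\le j<L$, let $Q_j=\{q: 2^j\le\hat a(q)+1<2^{j+1}\}$. Apply Theorem 2 to $(X,Q_j)$ to obtain labels $\Lambda_j$. For $q\in Q_j$ put $U(q)=\{x:\Lambda_j(x)\cap\Lambda_j(q)\neq\emptyset\}$.
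3. For each $j$ and each nonempty set $J$ contained in some $\Lambda_j(q)$, release
$$\hat n_{j,J}=D(\{x:J\subseteq\Lambda_j(x)\})+\mathrm{Lap}(3\cdot2^{K+1}L/\varepsilon).$$
4. Use PREM to obtain, for all $q$, estimates $\hat e^+(q)$ of $D(B(q,1)\setminus U(q))$ and $\hat e^-(q)$ of $D(U(q)\setminus B(q,1))$.
5. For $q\in Q_j$, output
$$y(q)=\sum_{\emptyset\ne J\subseteq\Lambda_j(q)}(-1)^{|J|+1}\hat n_{j,J}+\hat e^+(q)-\hat e^-(q)+\frac{\hat a(q)}2 .$$

**Theorem 3.** *Let $c>\sqrt3$, and let $X,Q$ be finite subsets of a Hilbert space with $|X|\ge2$. Algorithm 1 is $(\varepsilon,\delta)$-DP. With probability at least $1-\beta$ it satisfies (1) for all $q\in Q$ simultaneously, with*

$$\alpha=\tilde O\Big(\tfrac1\varepsilon\big(\log n\,\log\tfrac1\delta\big)^{3/2}\log^{1/2}|X|\,\log\tfrac{|Q|}\beta\Big).$$

For example, all queries on the grid $\{1,\dots,M\}^d$ are answered simultaneously with error polynomial in $d$, $\log M$ and $\log n$.

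### 4.2. Removing the Dimension

Random Fourier features (Rahimi & Recht, 2007), rounded to a fixed alphabet, map all of $\mathbb R^d$ into a set of size $(n/\beta)^{O(1)}$. For any fixed query they nearly preserve the gap between near and far records.

**Theorem 4.** *Let $1\le p\le2$ and $c>3^{1/p}$. For every $d$ there is an $(\varepsilon,\delta)$-DP mechanism on $(\mathbb R^d,\ell_p)$ that is $(c,\alpha,\beta)$-accurate with*

$$\alpha=\tilde O\big(\varepsilon^{-1}\log^{3/2}(1/\delta)\,\log^3(n/\beta)\big).$$

Theorems 3 and 4 are proved in Appendix B.

## 5. Lower Bounds Below the Threshold

The threshold in Theorem 4 cannot be lowered, even for constant privacy parameters.

**Theorem 5.** *Let $1\le p\le2$ and $1<c<3^{1/p}$. There are constants $C,t$ such that every $(1,0.01)$-DP, $(c,\alpha,10^{-4})$-accurate mechanism on $(\mathbb R^d,\ell_p)$ with $d\ge C\log n$ satisfies the following.*

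*(a) For all sufficiently large $n$, $\alpha\ge\exp\big(\Omega((\log n)^{1/t})\big)$.*

*(b) If $c^p<64/63$, then $\alpha\ge n^{1/12}$ for infinitely many $n$.*

The proof is in Appendix C. Taking the median of a constant number of independent runs shows that the same bounds hold for success probability $2/3$, once $\varepsilon$ and $\delta$ are small absolute constants.

Both hard instances are regular bipartite graphs with few 4-cycles, embedded so that every annulus is empty. The hypercube has the right geometry, since an even and an odd vertex are at Hamming distance 1 or at least 3. However, its degree is only logarithmic in its size. For part (a) we pass to its quotient by a Reed–Muller code, which is far smaller and has nearly the same gap. For part (b) we use points and lines over a function field.

## 6. Related work

The closest works are those of Huang & Yi (2021) and Andoni et al. (2023). The latter also prove a polynomial lower bound for $\ell_\infty$, which does not apply to Euclidean space. Aumüller et al. (2024) give a simpler construction based on locality-sensitive filters, again with polynomial additive error. These high-dimensional data structures are designed to be fast, whereas our concern is the smallest achievable error.

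Among general methods, private multiplicative weights (Hardt & Rothblum, 2010) gives purely additive error $\tilde O(\sqrt n)$ after dimension reduction. PREM (Ghazi et al., 2025) trades this for a multiplicative term. For Euclidean balls, our results show that the multiplicative term can be removed above $\sqrt3$ and cannot be removed below it, if the additive error is to stay polylogarithmic.

Theorem 2 uses two classical geometric tools. The random walk inequality is the Markov type of Hilbert space (Ball, 1992), which Linial et al. (2002) applied to graphs of large girth. The circumradius argument comes from core-sets for enclosing balls (Bădoiu & Clarkson, 2003).

Our lower bounds follow the reconstruction approach of Dinur & Nissim (2003) and Muthukrishnan & Nikolov (2012). The use of high-rate Reed–Muller testers comes from the short code of Barak et al. (2012). The link between testers and embeddings of Cayley graphs is due to Gopalan et al. (2014). Goh & Hatami (2026) and Adibelli & Tomon (2026) showed that incidence matrices can combine constant randomized communication cost with a large factorization norm. Theorem 5(b) carries that idea over to private counting.

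## 7. Conclusion

For $c\neq\sqrt3$, private near neighbor counting in high-dimensional Euclidean space admits polylogarithmic, purely additive error exactly when $c>\sqrt3$. The constant $K$ in our proof is very large, so the mechanism is not practical as it stands.

Two questions remain. We do not treat $c=\sqrt3$ itself. We also do not determine the exact rate below the threshold, where our lower bound is polynomial only for $c$ near 1.

## A. Details from Section 3

### A.1. Notation

Define $\eta\in(0,1/16)$ by $(3+17\eta)/(1-16\eta)=c^2$. Rescale the space so that the two radii of the problem have squares $1-16\eta$ and $3+17\eta$. For $0\le h\le16$ let

$$A_h(w)=\{x\in X:\ 1-h\eta<\|x-w\|^2\le3+(h+1)\eta\}.$$

These shells grow with $h$, and $A_{16}(w)$ is the original annulus. Outside $A_{16}(q)$, the original ball around $q$ agrees with $\{x:\|x-q\|\le1\}$.

A *label* is a nonempty set $T\subseteq Q$. Let $\mathrm{rad}(T)$ be the radius of its smallest enclosing ball. The *cell* and the *level* of $T$ are

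$$N(T)=\{x\in X:\|x-w\|\le1\text{ for all }w\in T\},\qquad \ell(T)=\lfloor15\,\mathrm{rad}(T)^2\rfloor .$$

The level is monotone under inclusion, and $N(T)=\emptyset$ whenever $\ell(T)\ge16$.

### A.2. Three Lemmas

**Lemma 1.** *If $\ell(T\cup G)=\ell(T)$, then $N(T)\subseteq N(G)\cup\bigcup_{w\in G}A_0(w)$.*

*Proof.* Let $(o,r)$ and $(o',r')$ be the centers and radii of the smallest balls enclosing $T$ and $T\cup G$. Then $\xi:=r'^2-r^2<1/15$.

The center $o$ lies in the convex hull of the points of $T$ at distance exactly $r$ from it. Hence for any $v$, one of these points $w$ has $\langle w-o,v-o\rangle\le0$. This gives $\max_{w\in T}\|v-w\|^2\ge r^2+\|v-o\|^2$.

Taking $v=x\in N(T)$ yields $\|x-o\|^2\le1-r^2$, and taking $v=o'$ yields $\|o-o'\|^2\le\xi$. So for every $w\in G$,

$$\|x-w\|\le\sqrt{1-r^2}+\sqrt\xi+r'\le\sqrt{2(1+\xi)}+\sqrt\xi<1.72<\sqrt3 .$$

Thus either $\|x-w\|\le1$ or $x\in A_0(w)$. □

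**Lemma 2 (Ball, 1992).** *Let $\nu$ be a distribution on the edges $(u,x)$ of a finite bipartite graph, and let $f$ map the vertices to a Hilbert space. Draw $(u,x)\sim\nu$, then $u'\sim\nu(\cdot\mid x)$, then $x'\sim\nu(\cdot\mid u')$. Then $\mathbb E\|f(u)-f(x')\|^2\le3\,\mathbb E\|f(u)-f(x)\|^2$.*

*Proof.* The stationary walk $(Z_i)$ with edge weights $\nu$ is reversible. Its transition operator $P$ is self-adjoint with spectrum in $[-1,1]$, and $\mathbb E\|f(Z_0)-f(Z_i)\|^2=2\langle f,(I-P^i)f\rangle$. By reversibility, the two expectations in the lemma are the cases $i=3$ and $i=1$. Finally, $1-\lambda^3\le3(1-\lambda)$ on $[-1,1]$. □

A *test* is a nonempty list of pairs $(w_i,I_i)$, where $w_i$ is a point and $I_i$ is an interval. A point $x$ *passes* the test if $\|x-w_i\|^2\in I_i$ for all $i$. It *nearly passes* if $\mathrm{dist}(\|x-w_i\|^2,I_i)<\eta$ for all $i$.

**Lemma 3.** *Let $\mu$ be a finitely supported distribution on tests of length at most $s$, all with $\|w_i\|\le4$. Let $b>0$ and let $m>(18s/(\eta b))^2$ be an integer. There are $m$ tests in the support of $\mu$ with the following property: every $x$ with $\|x\|\le1$ that passes a $\mu$-random test with probability at least $b$ nearly passes one of them.*

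*Proof.* Pad the tests to length $s$ by repeating a pair. For a test $\tau$ put

$$f_x(\tau)=\max\Big\{0,\ 1-\eta^{-1}\sum_{i}\mathrm{dist}(\|x-w_i\|^2,I_i)\Big\}.$$

For points $v_1,\dots,v_m$ of norm at most 4 and independent random signs $\sigma_j$,

$$\mathbb E\sup_{\|x\|\le1}\frac1m\sum_j\sigma_j\big(\|x\|^2-2\langle x,v_j\rangle\big)\le\frac{9}{\sqrt m}.$$

Draw $\tau_1,\dots,\tau_m$ independently from $\mu$. Apply symmetrization, then contraction to the outer function, subadditivity over $i$, and contraction to each distance function (Shalev-Shwartz & Ben-David, 2014, Lemmas 26.2 and 26.9). We obtain

$$\mathbb E\sup_{\|x\|\le1}\Big(\mathbb E_\mu f_x-\frac1m\sum_jf_x(\tau_j)\Big)\le\frac{18s}{\eta\sqrt m}<b .$$

Fix a sample for which the supremum is below $b$. If $x$ passes with probability at least $b$, then $\mathbb E_\mu f_x\ge b$. Hence some $f_x(\tau_j)$ is positive, and $x$ nearly passes $\tau_j$. □

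### A.3. Proof of Theorem 2

An *$(h,K)$-system* consists of families of labels $\Lambda(x)$ and $\Lambda(q)$ and sets $W(q)\subseteq Q$, all of size at most $K$. We require that $q\in W(q)$ and that every label in $\Lambda(q)$ is a subset of $W(q)$. Writing $E(q)=\bigcup_{w\in W(q)}A_h(w)$, we also require:

- **(S1)** If $T\in\Lambda(x)$, then $x\in N(T)$.
- **(S2)** If $T\in\Lambda(q)$ and $x\in N(T)\setminus E(q)$, then $\|x-q\|\le1$.
- **(S3)** If $\|x-q\|\le1$ and $x\notin E(q)$, then $x\in N(T)$ for some $T\in\Lambda(q)$ such that $T\in\Lambda(x)$ or $\ell(T)\ge h$.

Setting $W(q)=\{q\}$, $\Lambda(q)=\{\{q\}\}$ and $\Lambda(x)=\emptyset$ gives a $(0,1)$-system. A $(16,K)$-system proves the theorem, because cells of level at least 16 are empty. It therefore suffices to turn an $(h,K)$-system with $h\le15$ into an $(h+1,K')$-system, where $K'$ depends only on $K$ and $\eta$. We do this in four steps, which only ever add elements.

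**Step 1: Choosing representatives.** Consider the labels of level $h$ that occur in some $\Lambda(q)$. Call two of them, $T$ and $G$, *related* if $\ell(T\cup G)=h$. Let $\mathcal R$ be a maximal family of these labels in which no two distinct members are related. Every label under consideration is related to a member of $\mathcal R$, possibly itself.

For each $q$ and each $T\in\Lambda(q)$ of level $h$, add a related $R\in\mathcal R$ to $\Lambda(q)$, and add the elements of $R$ to $W(q)$. By Lemma 1, applied in both directions, $N(T)$ and $N(R)$ agree outside the enlarged $E(q)$. So (S1) and (S2) still hold, all sizes are at most $k:=K+K^2$, and (S3) improves to:

- **(S3′)** If $\|x-q\|\le1$ and $x\notin E(q)$, then $x\in N(T)$ for some $T\in\Lambda(q)$ such that $T\in\Lambda(x)$, or $\ell(T)>h$, or $T\in\mathcal R$.

**Step 2: A covering game.** Form a bipartite graph. Its left vertices are the pairs $u=(q,R)$ with $R\in\Lambda(q)\cap\mathcal R$, and $u$ is joined to every $x\in N(R)\setminus E(q)$. By (S2), every edge has $\|x-q\|\le1$. Discard isolated vertices. If no edges exist, (S3′) already gives an $(h+1,k)$-system.

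Each vertex has a nonempty finite set of *options*.

- The options of $u=(q,R)$ are the sets $A_h(w)$ with $w\in Q$, and the sets $N(R\cup G)$ with $|G|\le k$ and $\ell(R\cup G)>h$.
- The options of $x$ are the labels $G$ with $|G|\le k$ and $x\in N(G)$.

For a distribution $\nu$ on the edges, define

$$\pi_1=\mathbb E_u\max_{S\text{ option of }u}\nu(x\in S\mid u),\qquad \pi_2=\mathbb E_x\max_{G\text{ option of }x}\nu(G\in\Lambda(q)\mid x).$$

**Claim.** *For every $\nu$ we have $\pi_1+\pi_2\ge2b$, where $b=\eta/(4k(3+\eta))$.*

*Proof.* Draw $u=(q,R)$, $x$, $u'=(q',R')$ and $x'$ as in Lemma 2. That lemma gives $\mathbb E\|q-x'\|^2\le3$. By Markov's inequality, $\|q-x'\|^2\le3+\eta$ with probability at least $\eta/(3+\eta)$. We split this event into three cases.

*Case 1: $x'\in E(q)$.* The set $E(q)$ is a union of at most $k$ options of $u'$, and $x'$ is independent of $u$ given $u'$. This case has probability at most $k\pi_1$.

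Outside Case 1 we have $x'\notin A_h(q)$, so $\|x'-q\|\le1$. Let $G\in\Lambda(q)$ be the label that (S3′) provides for $x'$. Since $(u',x')$ is an edge, $x'\in N(R')\cap N(G)=N(R'\cup G)$.

*Case 2: $\ell(R'\cup G)>h$.* Then $x'$ lies in one of at most $k$ options of $u'$ that are determined by $u$ and $u'$. This case also has probability at most $k\pi_1$.

*Case 3: $\ell(R'\cup G)=h$.* Then $\ell(G)\le h$. Moreover, if $G\in\mathcal R$, then $G$ is related to $R'$ and so equals $R'$. By (S3′) we conclude that $G\in\Lambda(x')\cup\{R'\}$.

We also have $x\in N(R')$, $x\notin E(q)$ and $G\subseteq W(q)$. Lemma 1 therefore gives $x\in N(G)$, so $G$ is an option of $x$. Thus $\Lambda(q)$ contains an option of $x$ from the family $\Lambda(x')\cup\{R'\}$. This family has at most $k+1$ members and is independent of $u$ given $x$. The case has probability at most $(k+1)\pi_2$.

Adding up, $\eta/(3+\eta)\le2k(\pi_1+\pi_2)$. □

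By the minimax theorem, there are distributions $\mu_u$ and $\mu_x$ on the options of each vertex such that every edge $(u,x)$ with $u=(q,R)$ satisfies

$$\Pr_{S\sim\mu_u}[x\in S]+\Pr_{G\sim\mu_x}[G\in\Lambda(q)]\ \ge\ 2b. \tag{2}$$

Indeed, the $\nu$-average of the left side is bilinear in $\nu$ and the collection of distributions, and its maximum over the latter is $\pi_1+\pi_2$.

**Step 3: Rounding.** For each $x$, add to $\Lambda(x)$ every option $G$ with $\mu_x(G)\ge b/k$. There are at most $k/b$ of them.

For each $u=(q,R)$, place the origin at $q$. Every option of $u$ is described by a test of length at most $2k$. Condition $\mu_u$ on the options that meet the unit ball; if these have probability zero, skip $u$. Conditioning does not decrease $\Pr[x\in S]$ for any $x$ in that ball. The remaining tests have centers of norm at most $1+\sqrt{3+17\eta}<4$.

Lemma 3 now selects $m=m(k,\eta)$ options of $u$. For a selected $A_h(w)$, add $w$ to $W(q)$. For a selected $N(R\cup G)$, add $R\cup G$ to $\Lambda(q)$ and its elements to $W(q)$.

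All sizes are now bounded by a function $K'$ of $K$ and $\eta$. Let $E'(q)$ be the union of the shells $A_{h+1}(w)$ over the new $W(q)$, so that $E'(q)\supseteq E(q)$.

**Step 4: Verification.** Property (S1) holds by the definition of the options of $x$. Property (S2) holds because $N(R\cup G)\subseteq N(R)$.

For (S3), let $\|x-q\|\le1$ and $x\notin E'(q)$. By (S3′), either we are done or $(u,x)$ is an edge for some $u=(q,R)$. In the latter case one of the two terms in (2) is at least $b$.

If it is the second term, one of the at most $k$ labels that $\Lambda(q)$ held after Step 1 has $\mu_x$-mass at least $b/k$. That label now belongs to $\Lambda(x)$.

If it is the first term, $x$ nearly passes a selected option. This option cannot be a shell $A_h(w)$, since then $x\in A_{h+1}(w)\subseteq E'(q)$. So it is a cell $N(T)$ with $T\in\Lambda(q)$ and $\ell(T)\ge h+1$. Every $w\in T$ satisfies $\|x-w\|^2<1+\eta$ and $x\notin A_{h+1}(w)$, so $x\in N(T)$.

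We have obtained an $(h+1,K')$-system. □

## B. Details from Section 4

### B.1. Proof of Theorem 3

**Privacy.** The groups and labels depend on $D$ only through the output of Step 1. A record contributes to at most $2^K$ counts per group in Step 3, so these counts have $\ell_1$-sensitivity at most $2^{K+1}L$. Step 3 is therefore $(\varepsilon/3,0)$-DP. Composing it with the two calls to PREM gives $(\varepsilon,\delta)$-DP.

**Accuracy.** Let $\alpha_0\ge1$ bound the additive terms of both calls to PREM. At most $2^K|Q|$ Laplace variables are drawn. With probability at least $1-\beta$, both calls succeed and all these variables have magnitude $O(\varepsilon^{-1}\log n\log(|Q|/\beta))$. Assume this event, and write $a(q)=D(A(q))$.

Since $\zeta\le1/4$, we have $|\hat a(q)-a(q)|\le a(q)/4+\alpha_0$. If $w$ and $q$ are in the same group, then $\hat a(w)\le2\hat a(q)+1$, and so

$$a(w)\le\tfrac43\big(\hat a(w)+\alpha_0\big)\le4a(q)+6\alpha_0 .$$

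By Theorem 2, the symmetric difference of $U(q)$ and $B(q,1)\cap X$ is covered by $K$ annuli from the group of $q$. It thus holds at most $K(4a(q)+6\alpha_0)$ records. Consequently $\hat e^+(q)-\hat e^-(q)$ estimates $D(B(q,1))-D(U(q))$ within

$$\zeta K(4a(q)+6\alpha_0)+2\alpha_0\le a(q)/4+3\alpha_0 .$$

By inclusion–exclusion, the sum in Step 5 estimates $D(U(q))$ within $\alpha_1=O(\varepsilon^{-1}\log n\log(|Q|/\beta))$. Including the error of $\hat a(q)/2$, we get

$$\Big|y(q)-D(B(q,1))-\frac{a(q)}2\Big|\le\frac{3a(q)}8+4\alpha_0+\alpha_1 .$$

Since $D(B(q,c))=D(B(q,1))+a(q)$, this implies (1) with $\alpha=4\alpha_0+\alpha_1$. □

### B.2. Proof of Theorem 4

Since $c^p>3$, we can fix $\lambda>0$ so small that $s_1=2(1-e^{-\lambda})$ and $s_2=2(1-e^{-\lambda c^p})$ satisfy $s_2>3s_1$. Fix $\gamma>0$ with $s_2-\gamma>3(s_1+\gamma)$.

Draw independent vectors $\omega_1,\dots,\omega_m$ with i.i.d. symmetric $p$-stable coordinates, scaled so that $\mathbb E\cos\langle\omega_j,v\rangle=e^{-\lambda\|v\|_p^p}$. Let $\phi_j(x)$ be the $M$-th root of unity nearest to $e^{i\langle\omega_j,x\rangle}$, where $M=\lceil8\pi/\gamma\rceil$. Put $\phi=m^{-1/2}(\phi_1,\dots,\phi_m)\in\mathbb C^m$.

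Before rounding, $\|\phi(x)-\phi(q)\|_2^2$ is an average of $m$ independent variables in $[0,4]$ with mean $2(1-e^{-\lambda\|x-q\|_p^p})$. Rounding changes it by at most $4\pi/M\le\gamma/2$.

Fix $q$ and take $m=O(\log(n/\beta))$. By Hoeffding's inequality, with probability at least $1-\beta/2$ all records $x$ satisfy

$$\|x-q\|_p\le1\ \Rightarrow\ \|\phi(x)-\phi(q)\|_2^2\le s_1+\gamma,\qquad \|x-q\|_p>c\ \Rightarrow\ \|\phi(x)-\phi(q)\|_2^2>s_2-\gamma .$$

Let $X=Q$ be the set of all $M^m$ possible values of $\phi$. Run Algorithm 1 on $\phi(D)$ with failure probability $\beta/2$, rescaled so that its radii are $\sqrt{s_1+\gamma}$ and $\sqrt{s_2-\gamma}$. Their ratio exceeds $\sqrt3$. Answer $q$ by $y(\phi(q))$.

The map $\phi$ is independent of the data, so privacy is preserved. The two implications above transfer (1) to the original space. Finally, $\log|X|=O(\log(n/\beta))$ gives the stated error. □

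## C. Details from Section 5

### C.1. From Graphs to Lower Bounds

**Lemma 4.** *Let $X$ and $Q$ be lists of $N\le n$ points in $(\mathbb R^d,\ell_p)$, such that every pair in $Q\times X$ is at distance at most 1 or more than $c$. Suppose the near pairs form a $\Delta$-regular bipartite graph in which any two queries have at most two common neighbors. Then every $(1,0.01)$-DP, $(c,\alpha,10^{-4})$-accurate mechanism has $\alpha\ge\sqrt\Delta/10$.*

*Proof.* Let $z$ be uniform on $\{\pm1\}^X$. The record indexed by $x$ is placed at $x$ if $z_x=1$, and otherwise at a fixed point far from all queries. The remaining $n-N$ records are also placed at that point. Let $H$ be the $Q\times X$ adjacency matrix, and put $S=Hz$. Both counts in (1) equal $(\Delta+S_q)/2$.

Let $Y$ be the release and let $\bar z=\mathbb E[z\mid Y]$. We first bound $\mathbb E\bar z_x^2$. Fix the other coordinates of $z$, and let $P_\pm$ be the densities of $Y$ given $z_x=\pm1$. The posterior mean of $z_x$ is $r=(P_+-P_-)/(P_++P_-)$. With $\tau=(e-1)/(e+1)$, privacy gives

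$$\mathbb E(r-\tau)_+=\frac{1-\tau}2\int(P_+-eP_-)_+\le\frac{(1-\tau)\delta}2,$$

and the same holds for $-r$. Since $r^2\le\tau^2+(1+\tau)(|r|-\tau)_+$, we obtain $\mathbb Er^2\le\tau^2+\delta<0.23$. By Jensen's inequality, $\mathbb E\bar z_x^2\le0.23$.

Let $\Sigma=\mathbb E\,\bar z\bar z^\top$. Then $0\preceq\Sigma\preceq\mathbb Ezz^\top=I$, so $\|\Sigma\|_F^2\le\mathrm{tr}\,\Sigma\le0.23N$. Each row of $HH^\top$ has diagonal entry $\Delta$, and its other entries are at most 2 and sum to at most $\Delta^2$. Hence $\|H^\top H\|_F^2=\|HH^\top\|_F^2\le3N\Delta^2$. By Cauchy–Schwarz,

$$\sum_q\mathbb E\,\mathrm{Var}(S_q\mid Y)=N\Delta-\mathrm{tr}(H^\top H\Sigma)\ge(1-\sqrt{0.69})N\Delta\ge0.16\,N\Delta. \tag{3}$$

Now let $S'$ be a copy of $S$ that is conditionally independent of it given $Y$. By accuracy, $|S_q-S'_q|\le4\alpha$ with probability at least $1-2\beta$. Also $\mathbb E(S_q-S'_q)^4\le16\,\mathbb ES_q^4\le48\Delta^2$. Therefore

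$$\mathbb E\,\mathrm{Var}(S_q\mid Y)=\tfrac12\mathbb E(S_q-S_q')^2\le8\alpha^2+\tfrac12\sqrt{96\beta}\,\Delta\le8\alpha^2+0.05\,\Delta .$$

Comparing with (3) gives $8\alpha^2\ge0.11\Delta$. □

Both constructions below use binary vectors. For these, $\|x-q\|_p^p$ is the Hamming distance. After rescaling, it suffices that the smallest far Hamming distance exceeds $c^p$ times the largest near one.

### C.2. Proof of Theorem 5(a)

We use Theorem 1 of Bhattacharyya et al. (2010), which states the following for an absolute constant $\varepsilon_1>0$. Suppose $f:\mathbb F_2^k\to\mathbb F_2$ has relative distance $\rho$ from the polynomials of degree at most $r<k$. Then $f$ has odd sum on a uniformly random $(r+1)$-dimensional affine subspace with probability at least $\min\{2^r\rho,\varepsilon_1\}$.

Choose an integer $t$ such that $\gamma=2^{-t}$ satisfies $3\gamma\le\varepsilon_1$ and $3(1-4\gamma)>c^p$. In particular $4\gamma<1$. Let $k=\lfloor(\log_2n)^{1/t}\rfloor-1$, which exceeds $t+1$ for large $n$.

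For a set $f\subseteq\mathbb F_2^k$, define the binary vector

$$\Phi(f)=(|f\cap F|\bmod2)_F,$$

where $F$ ranges over the affine subspaces of codimension $t$. The map $\Phi$ is linear over $\mathbb F_2$. The indicator of each $F$ is a polynomial of degree $t$, so $\Phi$ has rank at most $(k+1)^t\le\log_2n$. Summing over a parallel class of subspaces shows that $\Phi(f)$ determines the parity of $|f|$.

Let $X$ and $Q$ be the images of the sets of even and of odd size. Then $|X|=|Q|\le n$.

**Distances.** A random $F$ contains a given point with probability $\gamma$, and two given points with probability at most $\gamma^2$. So if $|f|=j$, the relative weight of $\Phi(f)$ is at least

$$\Pr[|f\cap F|=1]\ge j\gamma\,(1-(j-1)\gamma). \tag{4}$$

Given $q\in Q$ and $x\in X$, write $q+x=\Phi(f)$ with $j=|f|$ minimal. Then $j$ is odd, and there are three cases.

- If $j=1$, the relative distance between $q$ and $x$ is $\gamma$.
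- If $j\in\{3,5\}$, it is at least $3\gamma(1-4\gamma)$ by (4).
- If $j\ge7$, put $r=k-t-1$. Polynomials of degree at most $r$ lie in the kernel of $\Phi$. By minimality, $f$ has relative distance $j2^{-k}$ from them. The cited theorem shows that the relative distance between $q$ and $x$ is at least $\min\{j\gamma/2,\varepsilon_1\}\ge3\gamma$.

**The Graph.** The near pairs are those with $q+x=\Phi(\{a\})$ for some $a\in\mathbb F_2^k$. By (4), $\Phi$ does not vanish on sets of size 2 or 4. Hence the graph is $2^k$-regular. Moreover, the sum of two distinct queries equals $\Phi(\{a,a'\})$ for at most one pair $\{a,a'\}$, so they have at most two common neighbors.

By Hoeffding's inequality, some list of $O(\log n)$ coordinates preserves all relative distances up to a small enough additive constant that the ratio still exceeds $c^p$. Lemma 4 gives $\alpha\ge2^{k/2}/10$. □

### C.3. Proof of Theorem 5(b)

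Over $\mathbb F_{64}$ there are curves of genus $g\to\infty$ with $m+1\ge(7-o(1))g$ rational points (Garcia & Stichtenoth, 1995). Fix one rational point $P_\infty$. Let $L_1$ and $L_2$ be the spaces of functions whose only pole is at $P_\infty$, of order at most $m/4$ and $m/2$ respectively.

Products of two elements of $L_1$ lie in $L_2$, and a nonzero element of $L_2$ has at most $m/2$ zeros. By Riemann–Roch, $\dim L_1\ge(3/28-o(1))m$, while $\dim L_2\le m/2+1$.

Index the points by $(u,v)\in L_1\times L_2$ and the queries by $(a,b)\in L_1\times L_2$. Join them when $v=au+b$. This graph is $\Delta$-regular with $\Delta=|L_1|$, and it has $n=|L_1||L_2|$ vertices on each side. Two distinct queries have at most one common neighbor, because two distinct lines over a field meet at most once. The dimension bounds give $\Delta\ge n^{3/17-o(1)}$.

For each of the other $m$ rational points $P$, use a block of coordinates indexed by $\mathbb F_{64}^2$. In this block, encode $(u,v)$ by the indicator of the point $(u(P),v(P))$. Encode $(a,b)$ by the indicator of the line with slope $a(P)$ and intercept $b(P)$. The block contributes 63 to the Hamming distance if $(v-au-b)(P)=0$, and 65 otherwise.

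Adjacent pairs are thus at distance $63m$, and all other pairs are at distance at least $64m$. The dimension is $64^2m=O(\log n)$. If $c^p<64/63$, Lemma 4 gives $\alpha\ge n^{3/34-o(1)}$, which exceeds $n^{1/12}$ for large $m$. □
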